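\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\ch}{\mathsf{t}}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Shifted Tableaux and Singular Coset Matrices]{Shifted Tableaux and Singular Coset Matrices for Kendall $\tau$ Permutation Codes of Even Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B25; 20C30; 05E10; 05C50}
\keywords{Kendall $\tau$-distance, perfect codes, permutahedron, shifted tableaux.}

\begin{abstract}
Let $\widehat T$ be the sum of the identity and the adjacent transpositions of $S_n$. Perfect single-error-correcting codes under the Kendall $\tau$-distance are usually excluded by showing that $\widehat T$ is invertible on the cosets of a suitable subgroup. We ask how large its kernel must be. For $n=2m$ and every strict partition $\alpha$ of $m$, we prove that the kernel on the Specht module of the doubled shape has dimension at least the number of standard shifted tableaux of shape $\alpha$. Hence, for even $n$, the eigenvalue $-1$ of the permutahedron has multiplicity at least $(n!)^{3/4-o(1)}$. The invertibility test fails for every Young subgroup if $n\geq 6$ is even, $n\neq 8$, and the largest prime factor $q$ of $n$ satisfies $q(q-1)\leq n$. In particular, an invertibility conjecture of Abdollahi et al.\ is false in its first case $n=6$. We also give a replacement test for even $n$: if the nullity equals our lower bound for a subgroup whose order is not divisible by the odd part of $n$, then there is no such perfect code.
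\end{abstract}
\maketitle

\section{Introduction}
In the rank modulation scheme for flash memories, data is stored as a permutation, and a small drift of charge exchanges two neighbouring ranks \cite{JSB}. Put $s_i:=(i,i+1)$ and $T:=\{1,s_1,\ldots,s_{n-1}\}$. The ball of radius one about $\pi\in S_n$ under the Kendall $\tau$-distance is $T\pi$. So the largest size $P(n,3)$ of a code with minimum distance $3$ is at most $(n-1)!$. A code $C$ of this size is called $1$-perfect. It satisfies $\widehat T\widehat C=\widehat{S_n}$, where $\widehat X$ denotes the sum of the elements of $X$ in $\C[S_n]$.

For a subgroup $H$ of $S_n$, let $M_H$ be the permutation module on the cosets $\pi H$. We call the matrix of $\widehat T$ on $M_H$ the \emph{coset matrix} of $H$. It is the constraint matrix of the integer programs by which Abdollahi et al.\ \cite{A1,A2} bound $P(n,3)$. Edelman and White \cite[Theorem 2.2]{EW} gave the following \emph{invertibility test}: if $n\nmid|H|$ and the coset matrix of $H$ is invertible, then $S_n$ has no $1$-perfect code. Coset matrices have been used to exclude such codes for primes $n\geq5$ and for $4\leq n\leq10$ \cite{BE,EW}, and for $n=14,15$ \cite{A1}. It is conjectured in \cite[Conjecture 3.8]{A1} that the coset matrix of the Young subgroup of shape $(p-1,p-1,2)$ is invertible for every prime $p\geq3$.

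In this paper we ask the opposite question: how large is the kernel of a coset matrix forced to be, and what remains of the test when it is non-zero? Write $\nul(M)$ for the dimension of the kernel of $\widehat T$ on a module $M$, and $S^\lambda$ for the Specht module of shape $\lambda$. For a strict partition $\alpha=(\alpha_1>\cdots>\alpha_\ell>0)$ of $m$, let $g_\alpha$ be the number of standard shifted tableaux of shape $\alpha$. Let $\ta$ be the partition of $2m$ with Frobenius notation $(\alpha_1-1,\ldots,\alpha_\ell-1\mid\alpha_1,\ldots,\alpha_\ell)$; see Table \ref{tab}.

\begin{thm}\label{main}
Let $n=2m$. Then $\nul(S^{\ta})\geq g_\alpha$ for every strict partition $\alpha$ of $m$. Consequently, for every subgroup $H$ of $S_n$,
\[
\nul(M_H)\geq\kappa(H):=\sum_\alpha g_\alpha\dim (S^{\ta})^H,
\]
and $\nul(\C[S_n])\geq (n!)^{3/4}\,2^{-n/2}\,e^{-O(\sqrt n)}$.
\end{thm}

The last number bounds the multiplicity of the eigenvalue $-1$ of the permutahedron. The proof shows that for even $n$ the multiplicity within a single irreducible representation can be as large as $(n!)^{1/4-o(1)}$.

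\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$&$\alpha$&$\ta$&$\dim S^{\ta}$&$g_\alpha$\\ \hline
6&$(2,1)$&$(2,2,2)$&5&1\\
8&$(3,1)$&$(3,2,2,1)$&70&2\\
10&$(4,1)$&$(4,2,2,1,1)$&567&3\\
10&$(3,2)$&$(3,3,2,2)$&252&2\\
12&$(5,1)$&$(5,2,2,1,1,1)$&3696&4\\
12&$(4,2)$&$(4,3,2,2,1)$&5775&5\\
12&$(3,2,1)$&$(3,3,3,3)$&462&2\\ \hline
\end{tabular}
\medskip
\caption{The lower bounds of Theorem \ref{main} for $n\leq12$, hook shapes omitted.}\label{tab}
\end{table}

\begin{thm}\label{fail}
Let $n\geq6$ be even, $n\neq8$, and suppose that the largest prime factor $q$ of $n$ satisfies $q(q-1)\leq n$. Then the coset matrix of every Young subgroup $H$ of $S_n$ with $n\nmid|H|$ is singular.
\end{thm}

By Dickman's theorem \cite{Di}, these lengths have density $1-\ln2\approx0.307$ among the even integers. The first of them is $6$, so the above conjecture is false for $p=3$. The next are $12$ and $16$, the two lengths between $4$ and $17$ that are missing from the list above. Our last result shows that, for suitable $H$, the kernel we construct cannot account for a perfect code.

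\begin{thm}\label{repair}
Let $n$ be even and let $H$ be a subgroup of $S_n$ whose order is not divisible by the odd part of $n$. If $\nul(M_H)=\kappa(H)$, then $S_n$ has no $1$-perfect code.
\end{thm}

Edelman and White \cite{EW} showed that $-1$ and many other integers occur as eigenvalues of the permutahedron. Our construction starts from an elementary eigenvector, an analogue of the rainbow and crosscap states of spin chains \cite{La,MP}. We claim no priority for that vector. It suffices for Theorem \ref{fail}, but it gives only $\nul(S^{\ta})\geq1$ and $\nul(\C[S_n])\geq(n-1)!!=(n!)^{1/2+o(1)}$. We know of no earlier bound of larger order.

To obtain $g_\alpha$ vectors from one, we deform $\widehat T$ and apply double-row transfer matrices in the sense of Sklyanin \cite{Sk}. Their leading terms are, up to scalars, the operators $\beta^\nu$ of Karp and Purbhoo \cite{KP}. Degenerating such operators to Gelfand--Tsetlin elements is an idea from \cite{MTV}. The number $g_\alpha$ was suggested by the Wronski map of the orthogonal Grassmannian \cite{Pu}. No result of these four papers is assumed below.

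In Section 2 we construct the starting vector and the transfer matrices. In Section 3 we prove the three theorems.

\section{Preliminaries}
Throughout, $n=2m$, $N:=n+1$ and $A:=s_1+\cdots+s_{n-1}$, so that $\widehat T=1+A$. Groups act on the left. Let $V:=\C^N$, with basis $b_1,\ldots,b_N$. By Schur--Weyl duality we identify $\C[S_n]$ with the algebra of endomorphisms of $V^{\otimes n}$ that commute with $GL(V)$. For $I\subseteq\{1,\ldots,n\}$ and a partition $\nu$ of $|I|$, let $\epsilon^I_\nu$ be the central idempotent of $\C[S_I]$ corresponding to $\nu$. We write $\mathsf s_\nu$ for the Schur polynomial.

The shifted diagram of a strict partition $\alpha$ with $\ell$ parts is
\[
D_\alpha:=\{(i,j)\mid 1\leq i\leq\ell,\ i<j\leq i+\alpha_i\}.
\]
If we regard its cells as the edges of a graph, then $\ta$ is the degree sequence. A standard shifted tableau of shape $\alpha$ is a chain $\ch=(\alpha^1\subset\cdots\subset\alpha^m=\alpha)$ of strict partitions with $|\alpha^j|=j$. We use two classical identities:
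\begin{equation}\label{classical}
\prod_{i<j}(1+x_ix_j)=\sum_{\alpha\text{ strict}}\mathsf s_{\ta}(x),\qquad
\dim S^{\ta}=2^{-\ell}\binom{2m}{m}g_\alpha^2 .
\end{equation}
The first is Littlewood's \cite[I.5, Example 9]{Ma}. The second follows by comparing the hook formula for $\ta$ with Schur's formula $g_\alpha=\frac{m!}{\prod\alpha_i!}\prod_{i<j}\frac{\alpha_i-\alpha_j}{\alpha_i+\alpha_j}$.

Put $r_i:=s_is_{n-i}$ for $1\leq i<m$, and $r_m:=s_m$. These elements generate the group $W$ of all permutations that commute with $i\mapsto n+1-i$. For $w\in W$, let $\chi(w)$ be the sign of $w$ times the sign of the permutation that $w$ induces on the pairs $\{i,n+1-i\}$. Then $\chi(r_i)=-1$ for all $i$. So a vector $v$ with $wv=\chi(w)v$ for all $w\in W$ satisfies
\begin{equation}\label{seed}
s_iv=-s_{n-i}v\quad(1\leq i<m),\qquad s_mv=-v,
\end{equation}
and in particular $\widehat Tv=0$.

Let $I_j:=\{m-j+1,\ldots,m+j\}$. For a standard shifted tableau $\ch$, put $\epsilon_\ch:=\prod_{j=1}^m\epsilon^{I_j}_{\widetilde{\alpha^j}}$. Since the sets $I_j$ are nested, all these factors commute, and the $\epsilon_\ch$ are mutually orthogonal idempotents.

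\begin{lem}\label{vector}
There is $v\in S^{\ta}$ satisfying \eqref{seed} such that the $g_\alpha$ vectors $\epsilon_\ch v$ are linearly independent.
\end{lem}
\begin{proof}
Let $W_j:=W\cap S_{I_j}$ and $\Pi_j:=|W_j|^{-1}\sum_{w\in W_j}\chi(w)w$, so that $\Pi_j\Pi_{j-1}=\Pi_j$. Fix $\ch$ and write $\epsilon_j$ for the $j$-th factor of $\epsilon_\ch$. If $(c_j,d_j)$ is the cell added at step $j$, let $\xi$ be the pure tensor with $b_{c_j}$ in position $m-j+1$ and $b_{d_j}$ in position $m+j$, for all $j$.

Then $\Pi_j\xi$ has basis vectors in the positions outside $I_j$, and in the positions $I_j$ it is a non-zero multiple of
\[
(b_{c_1}\wedge b_{d_1})\wedge\cdots\wedge(b_{c_j}\wedge b_{d_j})\in\Lambda^j(\Lambda^2V).
\]
A simple raising operator sends each factor $b_c\wedge b_d$ to zero or to another factor, because the cells form a shifted diagram. So this is a highest weight vector of weight $\widetilde{\alpha^j}$, and $\epsilon_j\Pi_j\xi=\Pi_j\xi$. As $\epsilon_j$ commutes with $\Pi_j$, induction on $j$ gives
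\[
\Pi_j\epsilon_j\cdots\epsilon_1\xi=\epsilon_j\Pi_j(\Pi_{j-1}\epsilon_{j-1}\cdots\epsilon_1\xi)=\epsilon_j\Pi_j\xi=\Pi_j\xi\neq0 .
\]
Thus $\Pi_m\epsilon_\ch\neq0$. Applying the anti-automorphism $\pi\mapsto\pi^{-1}$, we get $\epsilon_\ch\Pi_m\neq0$. This element vanishes on every Specht module other than $S^{\ta}$, so $\epsilon_\ch$ is non-zero on $\Pi_mS^{\ta}$. Choose $v\in\Pi_mS^{\ta}$ outside the finitely many kernels of the $\epsilon_\ch$. The vectors $\epsilon_\ch v$ are then independent by orthogonality.
\end{proof}

Let $S_n$ permute the coordinates of $z\in\C^n$, and put $R_{s_i}(z):=1+(z_i-z_{i+1})s_i$. For a word $\omega=s_{i_k}\cdots s_{i_1}$, put
\[
R_\omega(z):=R_{s_{i_k}}(s_{i_{k-1}}\cdots s_{i_1}z)\cdots R_{s_{i_2}}(s_{i_1}z)R_{s_{i_1}}(z).
\]
This element is invertible for small $z$. Two reduced words of the same permutation give the same element, because they are connected by braid moves and
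\[
(1+xs_i)(1+(x+y)s_{i+1})(1+ys_i)=(1+ys_{i+1})(1+(x+y)s_i)(1+xs_{i+1}).
\]

\begin{defn}
A polynomial map $B:\C^n\to\C[S_n]$ is \emph{admissible} if it is even in $z_1$, is even in $z_n$, and satisfies
\begin{equation}\label{exchange}
R_{s_i}(z)B(z)=B(s_iz)R_{s_i}(z)\qquad(1\leq i<n).
\end{equation}
\end{defn}
The admissible maps form an algebra. If $\omega$ is a word for $w$, then \eqref{exchange} gives $R_\omega(z)B(z)=B(wz)R_\omega(z)$.

Let $Z:=\{z\in\C^n\mid z_{n+1-i}=-z_i\text{ for all }i\}$, which is a $W$-invariant subspace. The word $r_1\cdots r_{m-1}r_mr_{m-1}\cdots r_1$ has $2n-3$ letters $s_i$, so it is a reduced word of the transposition $(1,n)$. Denote the corresponding element $R_\omega(z)$ by $D(z)$, and put
\[
c(z):=(1-2z_1)\prod_{j=2}^m\big(1-(z_1-z_j)^2\big)\big(1-(z_1+z_j)^2\big).
\]

\begin{lem}\label{deform}
Let $z\in Z$ and let $v$ satisfy \eqref{seed}.
\begin{enumerate}
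\item If $\omega$ is a word in $r_1,\ldots,r_m$, then $R_\omega(z)v\in\C v$.
\item $D(z)B(z)v=c(z)B(z)v$ for every admissible $B$.
\item $D(hz)-c(hz)=2hz_1\widehat T+O(h^2)$ as $h\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
For $i<m$, put $x:=z_i-z_{i+1}=z_{n-i}-z_{n-i+1}$. By \eqref{seed},
\[
R_{r_i}(z)v=(1+xs_i)(1+xs_{n-i})v=(1-x^2)v,\qquad R_{r_m}(z)v=(1-2z_m)v .
\]
This proves (1). In $D(z)$ the two occurrences of $r_i$ have $x=z_1-z_{i+1}$ and $x=z_1+z_{i+1}$, and the middle factor is $1+2z_1s_m$. Hence $D(z)v=c(z)v$ and $D(hz)=1+2hz_1A+O(h^2)$, which gives (3). On $Z$, exchanging $z_1$ and $z_n$ is the same as changing both their signs. So $B((1,n)z)=B(z)$, and $D(z)$ commutes with $B(z)$. This proves (2).
\end{proof}

Next we construct admissible maps. Let $\mathcal U$ be the enveloping algebra of $\mathfrak{gl}_N$, with standard generators $E_{ab}$. Let $e_{ab}^{(i)}$ be the matrix unit acting in position $i$ of $V^{\otimes n}$, and put
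\[
\Omega_i:=\sum_{a,b}E_{ab}\otimes e^{(i)}_{ba}\in\mathcal U\otimes\operatorname{End}(V^{\otimes n}).
\]
A \emph{trace} on $\mathcal U$ is a linear functional $\varphi$ that vanishes on $[\mathfrak{gl}_N,\mathcal U]$.

\begin{lem}\label{transfer}
For every trace $\varphi$, the following map is admissible:
\[
B_\varphi(z):=(\varphi\otimes1)\big((\Omega_1+z_1)\cdots(\Omega_n+z_n)(\Omega_n-z_n)\cdots(\Omega_1-z_1)\big).
\]
\end{lem}
\begin{proof}
Each $\Omega_i$ commutes with the diagonal action of $\mathfrak{gl}_N$. Since $\varphi$ is a trace, $B_\varphi(z)$ commutes with $\mathfrak{gl}_N$ on $V^{\otimes n}$, so it lies in $\C[S_n]$. It is even in $z_n$, because the two middle factors multiply to $\Omega_n^2-z_n^2$. Its odd part in $z_1$ is $z_1(\varphi\otimes1)(X\Omega_1-\Omega_1X)$, where $X$ is the product of the inner factors. This is zero, since $X$ does not involve position $1$ and $\varphi$ is a trace.

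Write $P:=\Omega_i$, $Q:=\Omega_{i+1}$ and $s:=s_i$. Then $sP=Qs$, and $s$ commutes with the other $\Omega_j$. The relations $[E_{ab},E_{cd}]=\delta_{bc}E_{ad}-\delta_{ad}E_{cb}$ give $[P,Q]=(Q-P)s$. With $x:=z_i-z_{i+1}$, it follows that
\begin{align*}
(1+xs)(P+z_i)(Q+z_{i+1})&=(P+z_{i+1})(Q+z_i)(1+xs),\\
(1+xs)(Q-z_{i+1})(P-z_i)&=(Q-z_i)(P-z_{i+1})(1+xs).
\end{align*}
Indeed, in each line the difference of the two sides is $\pm x(Q-P-[P,Q]s)=0$. This proves \eqref{exchange}.
\end{proof}

\begin{lem}\label{top}
For each partition $\nu$ of $k\leq n$, there is an admissible map $B_\nu$ of degree $2n-2k$ whose homogeneous part of top degree is
\[
\sum_{|I|=k}\epsilon_\nu^I\prod_{i\notin I}z_i^2 .
\]
\end{lem}
\begin{proof}
Identify the symmetric algebra of $\mathfrak{gl}_N$ with the polynomial functions of a matrix $Y$ by $E_{ab}(Y)=Y_{ba}$. Symmetrization is an equivariant linear isomorphism $\operatorname{sym}$ from this algebra to $\mathcal U$. For a diagonal matrix $X$, define
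\[
\varphi(\operatorname{sym}f):=\int_{U(N)}f_{2k}(gXg^{-1})\,dg,
\]
where $f_{2k}$ is the part of $f$ of degree $2k$ and $dg$ is the Haar probability measure. This functional is $U(N)$-invariant, so it is a trace. It vanishes on a product of fewer than $2k$ generators. On a product of exactly $2k$ generators it is the integral of their commutative product.

Hence $B_\varphi$ has degree at most $2n-2k$. Its part of that degree is obtained by replacing $\Omega_i$ with $Y=gXg^{-1}$ acting in position $i$, and equals
\[
(-1)^{n-k}\sum_{|I|=k}\ \prod_{i\notin I}z_i^2\int_{U(N)}(gX^2g^{-1})^{\otimes I}\,dg .
\]
The integral commutes with $U(N)$ and with $S_I$. Taking its trace on each isotypic component shows that it equals $\sum_{\lambda\vdash k}\mathsf s_\lambda(X^2)\,\epsilon^I_\lambda/\mathsf s_\lambda(1^N)$. Since $N\geq k$, the functions $X\mapsto\mathsf s_\lambda(X^2)$ are linearly independent. So a linear combination of the maps $B_\varphi$, for suitable matrices $X$, has the required top part.
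\end{proof}

\section{Results}
We first prove the lower bound on the nullity.

\begin{proof}[Proof of Theorem \ref{main}]
Take $v$ from Lemma \ref{vector}. For a standard shifted tableau $\ch$ of shape $\alpha$, let
\[
B_\ch:=B_{\widetilde{\alpha^1}}B_{\widetilde{\alpha^2}}\cdots B_{\widetilde{\alpha^m}},
\]
which is admissible. Restrict it to $Z$, with coordinates $z_1,\ldots,z_m$. Order the monomials by degree, and then lexicographically with $z_1>\cdots>z_m$.

Among the sets $I$ of size $2j$, the monomial $\prod_{i\notin I}z_i^2$ is largest for $I=I_j$ and for no other $I$. So by Lemma \ref{top}, the leading term of the $j$-th factor of $B_\ch$ is $(z_1\cdots z_{m-j})^4\epsilon^{I_j}_{\widetilde{\alpha^j}}$. Therefore no monomial of $B_\ch$ exceeds $\mathfrak m:=\prod_j(z_1\cdots z_{m-j})^4$, and the coefficient of $\mathfrak m$ is $\epsilon_\ch$. In the polynomial map
\[
\Phi(z):=\bigwedge_\ch B_\ch(z)v\in\Lambda^{g_\alpha}S^{\ta}\qquad(z\in Z),
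\]
the coefficient of $\mathfrak m^{g_\alpha}$ is thus $\bigwedge_\ch\epsilon_\ch v\neq0$.

Choose $y\in Z$ with distinct coordinates and $\Phi(y)\neq0$. Note that $y_1\neq0$. Since $\Phi(hy)$ is a non-zero polynomial in $h$, the space
\[
U(h):=\operatorname{span}\{B_\ch(hy)v\mid\ch\}
\]
has dimension $g_\alpha$ for all small $h\neq0$. By compactness of the Grassmannian, these spaces converge along some sequence $h\to0$ to a subspace $U_\alpha\subseteq S^{\ta}$ of dimension $g_\alpha$. By Lemma \ref{deform}, the operator $(D(hy)-c(hy))/(2hy_1)$ annihilates $U(h)$ and tends to $\widehat T$. Hence $\widehat TU_\alpha=0$, which is the first assertion.

The second follows because $S^{\ta}$ has multiplicity $\dim(S^{\ta})^H$ in $M_H$.

For the third, the coefficient of $x_1\cdots x_n$ in \eqref{classical} gives $\sum_\alpha\dim S^{\ta}=(n-1)!!\geq\sqrt{(n-1)!}$. There are $e^{O(\sqrt n)}$ strict partitions of $m$. So for some $\alpha$, the number $f:=\dim S^{\ta}$ is at least $(n!)^{1/2}e^{-O(\sqrt n)}$. By \eqref{classical}, $g_\alpha\geq2^{-n/2}f^{1/2}$. Thus $\nul(\C[S_n])\geq fg_\alpha\geq2^{-n/2}f^{3/2}$, as required.
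\end{proof}

Let $S_\mu$ be the Young subgroup of shape $\mu$. Then $\dim(S^{\ta})^{S_\mu}$ is the Kostka number $K_{\ta\mu}$. By \eqref{classical}, $\sum_\alpha K_{\ta\mu}$ is the number of labelled simple graphs with degree sequence $\mu$. We call $\mu$ \emph{graphical} if such a graph exists. Theorem \ref{main} now gives the following.

\begin{prop}\label{graph}
The nullity of the coset matrix of $S_\mu$ is at least the number of labelled simple graphs with degree sequence $\mu$. Moreover, $\kappa(S_\mu)>0$ if and only if $\mu$ is graphical.
\end{prop}

\begin{proof}[Proof of Theorem \ref{fail}]
Let $n\nmid\prod_i\mu_i!$. We show that $\mu$ is graphical. By H\"asselbarth's form of the Erd\H{o}s--Gallai criterion \cite{SH}, a partition of an even number is graphical if
\begin{equation}\label{EG}
\sum_{i\leq k}(\mu_i+1)\leq\sum_i\min(\mu_i,k)\qquad\text{whenever }\mu_k\geq k .
\end{equation}
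Choose a prime power $p^e$ that divides $n$ exactly and does not divide $\prod_i\mu_i!$. Then $\sum_i\lfloor\mu_i/p\rfloor\leq e-1$. So at most $e-1$ parts are at least $p$, and
\[
\delta:=\sum_i\max(0,\mu_i-p+1)\leq p(e-1).
\]
The left side of \eqref{EG} is at most $kp+\delta$, and $\sum_i\min(\mu_i,p-1)=n-\delta$.

Suppose first that $k\leq p-1$. The right side of \eqref{EG} is at least $k(n-\delta)/(p-1)$. So it suffices that $p(p-1)+p\delta\leq n$, which follows from $ep^2-p\leq n$. For $e=1$ this holds by hypothesis. For $e\geq2$ and odd $p$, we have $n\geq2p^e\geq ep^2$. For $e\geq2$ and $p=2$, it reads $4e-2\leq n$, which holds because $n\neq4,8$.

Now suppose that $k\geq p$, so that $p\leq k\leq e-1$. The right side of \eqref{EG} is at least $n-\delta+k$. So it suffices that $k(p-1)+2\delta\leq n$, which follows from $(e-1)(3p-1)\leq n$. If $e=3$, then $p=2$ and $n\geq24$. If $e\geq4$, then $(e-1)(3p-1)\leq p^e$. This completes the proof.
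\end{proof}

\begin{rem}
The threshold in Theorem \ref{fail} is exact for this obstruction. If $n$ is even and $q(q-1)>n$, then $n\leq q(q-3)$. The partition $\mu=(q-1,\ldots,q-1,r)$ of $n$, with $0<r<q$, then has at most $q-1$ parts. So $n\nmid|S_\mu|$ and $\kappa(S_\mu)=0$. In particular, our results leave \cite[Conjecture 3.8]{A1} open for $p\geq5$.
\end{rem}

\begin{rem}
A software check of that conjecture for $p=3$ is reported in \cite{A2}, so we give a kernel vector that can be verified by hand. The cosets of $S_{(2,2,2)}$ are the words $w_1\cdots w_6$ in which each of $b_1,b_2,b_3$ appears twice. Define $x(w)\in\{0,\pm1\}$ by
\[
(w_1\wedge w_6)\wedge(w_2\wedge w_5)\wedge(w_3\wedge w_4)=x(w)\,(b_1\wedge b_2)\wedge(b_2\wedge b_3)\wedge(b_3\wedge b_1)
\]
in $\Lambda^3(\Lambda^2\C^3)$. Then $x(b_1b_2b_3b_1b_3b_2)=1$. Also $x(s_3w)=-x(w)$, $x(s_1w)=-x(s_5w)$ and $x(s_2w)=-x(s_4w)$. Hence $\widehat Tx=0$. To our recollection, a non-zero kernel also appears in the computer treatment of $n=6$ in \cite[Appendix A]{BE}. The bounds on $P(n,3)$ in \cite{A1,A2} do not depend on this case of the conjecture.
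\end{rem}

To prove Theorem \ref{repair}, we need further equations for the spaces $U_\alpha$. Add a copy of $V$ in position $0$, and let $\tr_0$ be the partial trace over it. Put
\[
F(u;z):=\tr_0\Big(\prod_{i=1}^{n}\big(u+z_i+(0,i)\big)\prod_{i=n}^{1}\big(u-z_i+(0,i)\big)\Big),
\]
where the factors are taken in the indicated order. This is $B_\varphi(z)$, where $\varphi$ is the character of the representation $E_{ab}\mapsto e_{ab}+u\delta_{ab}$ of $\mathcal U$. So $F(u;\cdot)$ is admissible for every $u$. The partial trace of a permutation is a permutation or $N$ times a permutation, so the coefficients of $F$ lie in $\mathbb Z[S_n]$. Define
\[
\Delta(u;z):=(1+2u)F(u;z)-(N+2u)\prod_{j=1}^n\big(1-(u-z_j)^2\big).
\]

\begin{lem}\label{charges}
Modulo $u^n$, the element $\Delta(u;0)$ annihilates every $U_\alpha$, and it acts on the trivial module as $(N+2u)(1+u)^n\big((1+u)^n-(1-u)^n\big)$.
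\end{lem}
\begin{proof}
At $u=z_1$, the last factor in $F$ is the transposition $(0,1)$. Move it to the left until it meets the first factor, and use $\tr_0(2z_1(0,1)+1)=N+2z_1$. This gives
\begin{align}
\frac{F(z_1;z)}{N+2z_1}&=\prod_{i=2}^n\big(z_1+z_i+(1,i)\big)\prod_{i=n}^2\big(z_1-z_i+(1,i)\big)\notag\\
&=\prod_{i=2}^n\big(1+(z_1+z_i)s_{i-1}\big)\prod_{i=n}^2\big(1+(z_1-z_i)s_{i-1}\big).\label{special}
\end{align}
For the second equality, write $1+xs=(x+s)s=s(x+s)$ and collect the extra factors $s$ in the middle, where they cancel.

Let $z\in Z$. Then $z_1+z_i=z_i-z_n$, and \eqref{special} is $R_\omega(z)$ for the reduced word $\omega=s_1\cdots s_{n-2}s_{n-1}s_{n-2}\cdots s_1$ of $(1,n)$. So it equals $D(z)$. Also $(1+2z_1)c(z)=\prod_{j=1}^n(1-(z_1-z_j)^2)$. By Lemma \ref{deform}(2), $\Delta(z_1;z)B(z)v=0$ for every admissible $B$.

Given $i$, choose $w\in W$ with $(wz)_1=z_i$, and a word $\omega$ for $w$ in $r_1,\ldots,r_m$. By \eqref{exchange} and Lemma \ref{deform}(1),
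\[
R_\omega(z)\Delta(z_i;z)B(z)v=\Delta\big((wz)_1;wz\big)B(wz)R_\omega(z)v=0 .
\]
Take $z=hy$ with $h\neq0$ small, as in the proof of Theorem \ref{main}. Then $R_\omega(z)$ is invertible and the $z_i$ are distinct. So for $x\in U(h)$, the vector-valued polynomial $\Delta(u;hy)x$ is divisible by $\prod_{i=1}^n(u-hy_i)$. The remainder on division by a monic polynomial of degree $n$ varies continuously. Letting $h\to0$, we obtain the first assertion.

On the trivial module, $F(u;z)$ acts as a scalar $\theta(u;z)$, which is symmetric in $z\in\C^n$ by \eqref{exchange}. By \eqref{special}, the polynomial
\[
(1+2u)\theta(u;z)-(N+2u)\prod_{j=1}^n\big((1+u)^2-z_j^2\big)
\]
vanishes at $u=z_1$, and hence at every $u=z_i$. So it is divisible by $\prod_i(u-z_i)$. Putting $z=0$ gives $(1+2u)\theta(u;0)\equiv(N+2u)(1+u)^{2n}\pmod{u^n}$, and the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{repair}]
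Decompose $M_H$ into Specht modules. The copies of the spaces $U_\alpha$ span a subspace of dimension $\kappa(H)$ of the kernel of $\widehat T$. By hypothesis this is the whole kernel. So $\Delta(u;0)$ annihilates the kernel modulo $u^n$, by Lemma \ref{charges}.

Suppose that $C$ is a $1$-perfect code. The vector $x\in M_H$ with coordinates $|C\cap\pi H|$ satisfies $\widehat Tx=|H|\mathbf1$, where $\mathbf 1$ is the all-ones vector. Write $|H|/n=a/b$ in lowest terms. By hypothesis, some odd prime $p$ divides $b$. Thus $p\mid n$ and $p\nmid a$.

As $\widehat T\mathbf1=n\mathbf1$, the integer vector $a\mathbf1-bx$ lies in the kernel, and it is congruent to $a\mathbf1$ modulo $p$. Since $\Delta(u;0)$ has integer coefficients, Lemma \ref{charges} gives
\[
a(N+2u)(1+u)^n\big((1+u)^n-(1-u)^n\big)=0\quad\text{in }\mathbb F_p[u]/(u^n).
\]
The factors $a$, $N+2u$ and $1+u$ are units in this ring, because $N=n+1$. Write $n=p^ek$ with $p\nmid k$. Then $p^e<n$, as $n$ is even. Modulo $p$ we have $(1\pm u)^n=(1\pm u^{p^e})^k$. So the coefficient of $u^{p^e}$ in $(1+u)^n-(1-u)^n$ is $2k\neq0$, which is a contradiction.
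\end{proof}

\begin{rem}
For $n=12$ and $\mu=(2^6)$, the hook $(6,1^6)$ does not occur. The three shapes in Table \ref{tab} have Kostka numbers $10$, $55$ and $5$. So the coset matrix has nullity at least $4\cdot10+5\cdot55+2\cdot5=325$, and equality would exclude a $1$-perfect code in $S_{12}$. We have not computed this nullity.
\end{rem}

\begin{rem}
The bound $g_\alpha$ is not always attained. For $\alpha=(m)$ we have $g_\alpha=1$, and $S^{\ta}$ is the $m$-th exterior power of the standard representation. The eigenvalues of $n-\widehat T$ on it are the sums $\sum_{j\in J}(2-2\cos(j\pi/n))$ over the $m$-subsets $J$ of $\{1,\ldots,n-1\}$ (cf.\ \cite{Ba}). Every $J$ that is invariant under $j\mapsto n-j$ gives the sum $n$. So the nullity is at least $\binom{m-1}{\lfloor m/2\rfloor}$. This module does not occur in $M_{S_\mu}$ when $\mu$ has at most $m$ parts.
\end{rem}

\section{Conclusion}
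For even $n$, the coset matrices of the Kendall $\tau$-distance have a forced kernel whose dimension is given by shifted tableaux. It prevents the invertibility test from working with any Young subgroup for a positive proportion of the even lengths. When $n$ is even and not a power of two, the test can be replaced by a comparison of the nullity with $\kappa(H)$.

We have proved only lower bounds on the nullity, we exclude no new length here, and our theorems do not cover odd $n$. Two questions remain. Is $\nul(\C[S_n])=(n!)^{3/4+o(1)}$ for even $n$? And if $n$ is even with largest prime factor $q\geq3$, does $\nul(M_H)=\kappa(H)$ hold for the Young subgroup of shape $(q-1,\ldots,q-1,r)$ with $0<r<q$? For $n=2q\geq10$, the second question is the conjecture of \cite{A1}. A positive answer in general would exclude $1$-perfect codes for every even length that is not a power of two.

\end{document}
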